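# Optimal Private and Public Sample Sizes for Learning Halfspaces over Mixture Distributions in the Non-interactive Local Privacy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider PAC learning of halfspaces under non-interactive local differential privacy (NLDP) with public unlabeled data. The examples follow the mixture model $x=y\mu+z$ of Su, Xu and Wang, where the noise $z$ is isotropic but of unknown shape. We ask what the private data are needed for, and show that they are needed only to choose one sign. For separable mixtures in $\mathbb R^d$, error $\alpha$ is achievable with $O(1/\epsilon^2)$ private users and $\tilde O(d/\alpha+1/\alpha^2)$ public points. All three terms are necessary. If the two-dimensional projections of the noise have bounded density, as they do for all log-concave noise, then $\tilde\Theta(d/\alpha)$ public points are necessary and sufficient, and the algorithm runs in polynomial time. Up to logarithms, this is the number of examples one would need if they were labeled. The general bound rests on a list-decoding theorem: $\tilde O(d/\alpha)$ unlabeled points leave only $O(\log(1/\alpha))$ candidate halfspaces.

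## 1 Introduction

Under local differential privacy [8, 11], every user randomizes her own record before the server sees it. The non-interactive version of the model (NLDP) allows a single round of messages. This makes protocols easy to deploy, but it makes learning hard: even large-margin halfspaces need exponentially many users [6]. Daniely and Feldman [7] showed that, under a margin assumption, polynomially many users suffice if the server also has public unlabeled data.

Su, Xu and Wang [14] replaced the margin by distributional assumptions. They aimed for a number of private users that does not grow as the target error $\alpha$ shrinks. One of their settings is the mixture $x=y\mu+z$ with isotropic noise $z$. For linearly separable mixtures they state that $\tilde O(d\,\mathrm{Poly}(1/\epsilon))$ users and $\tilde O(d/\alpha^2)$ public points give a sequence of halfspaces, one of which has error $\alpha$. The users supply a weak classifier, and self-training [9] on the public points improves it. Finding the good member of the sequence without a second round is left open.

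This leaves a basic question: *how much of the work has to be done by the private data, and how much public data does the rest take?*

For rotationally symmetric, unimodal noise the question is easy. The best halfspace then has normal $\mu$, and $\pm\mu$ can be read off the covariance of the public points. The analysis of self-training in [9] assumes this symmetry. The model of [14] does not, although the proof there takes $\mathrm{sign}\langle\mu,x\rangle$ to have error zero.

That step can fail. Let $z_1$ be uniform on $[-\sqrt3,\sqrt3]$, let $z_2$ be an independent standard Gaussian, and let $\mu=(\sqrt3,b)$ for a large constant $b$. The only separating direction is $e_1$, which is almost orthogonal to $\mu$. The classifier $\mathrm{sign}\langle\mu,x\rangle$ has constant positive error, and this persists if $z_2$ is truncated far enough out. So the classifier depends on the unknown shape of the noise, and to our knowledge no valid $\alpha$-independent bound on the number of users was known for this model.

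With $n$ users and $m$ public points, we prove the following.

1. For separable mixtures, a polynomial-time algorithm uses $n=O(\log(1/\beta)/\epsilon^2)$ users, each sending one bit, where $\beta$ is the failure probability. It uses $m=\tilde O(d/\alpha^2)$ in general, and $m=\tilde O(d/\alpha)$ under two-dimensional anti-concentration (Theorem 6).

2. Without that extra condition, $m=\tilde O(d/\alpha+1/\alpha^2)$ suffices with the same $n$. The second term can instead be paid by $\tilde O(1/(\epsilon\alpha)^2)$ users (Theorem 7). For non-separable mixtures, $m=\tilde O(d/\alpha^2)$ gives excess error $\alpha$ (Theorem 11). We do not claim that these two algorithms are efficient. The label-free error estimate behind them also solves the selection problem left open in [14].

3. Matching lower bounds hold (Theorem 12). For separable mixtures and all $n$ below a constant multiple of $d/(\epsilon\alpha)^2$, learning is possible, up to logarithmic factors, exactly when
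$$n\epsilon^2\gtrsim1,\qquad m\gtrsim d/\alpha,\qquad m+n\epsilon^2\gtrsim1/\alpha^2 .$$

The proofs of one concentration lemma and of the lower bounds are in the Appendix.

## 2 Related Work

| Method | Private users | Public points | Data | Polynomial time |
|---|---|---|---|---|
| [7] | $\mathrm{Poly}(\frac1\gamma,\frac1\alpha,\frac1\epsilon)$ | polynomial | margin $\gamma$ | yes |
| [14], as stated | $\tilde O(d\,\mathrm{Poly}(\frac1\epsilon))$ | $\tilde O(\frac d{\alpha^2})$ | separable mixture | yes, outputs a list |
| Theorem 6(a) | $O(\frac1{\epsilon^2})$ | $\tilde O(\frac d{\alpha^2})$ | separable mixture | yes |
| Theorems 6(b), 12 | $\Theta(\frac1{\epsilon^2})$ | $\tilde\Theta(\frac d\alpha)$ | the same, with 2-dim anti-concentration | yes |
| Theorems 7, 12 | $\Theta(\frac1{\epsilon^2})$ | $\tilde\Theta(\frac d\alpha+\frac1{\alpha^2})$ | separable mixture | not claimed |
| Theorem 11 | $O(\frac1{\epsilon^2})$ | $\tilde O(\frac d{\alpha^2})$ | non-separable mixture | not claimed |

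*Table 1: Sample sizes for (excess) error $\alpha$ with constant failure probability.*

The other algorithm in [14], based on Massart noise, is stated with an $\alpha$-independent number of users under assumptions on the marginal alone. No such bound is possible. Under the uniform distribution on a disc, public points say nothing about the target, and $\Omega(1/\alpha)$ labeled examples are needed even without privacy. The gap in that argument is that small average error does not give the pointwise bound that a Massart oracle requires. Some link between the marginal and the labels is therefore essential, and the mixture model provides one.

The idea of identifying a mixture from unlabeled data and using labels only to name its components is due to Castelli and Cover [5]. Our final private vote plays that role. For Gaussian mixtures, $\tilde O(d/\alpha)$ unlabeled points are known to suffice [12]. Frei et al. [9] use $O(d)$ labeled and $\tilde O(d/\alpha^2)$ unlabeled points for rotationally symmetric noise, where they also obtain a last-iterate guarantee. In both settings the first two moments determine the classifier, while in ours they do not. Cao and Vempala [4] learn halfspaces without labels in a different model, an affine image of a symmetric log-concave product distribution with a band removed.

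One-dimensional location mixtures with an unknown symmetric component were studied in [2, 10]. Bordes et al. [2] invert the mixing operator by an alternating series, and our identity (3) is an equal-weights form of that idea. Balasubramanian et al. [1] estimate the risk of linear classifiers without labels, assuming Gaussian scores. We are not aware of earlier versions of our list-decoding theorem or of the rates in Table 1.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $a_+=\max\{a,0\}$, and $\triangle$ for symmetric difference. For a distribution $P$ on $\mathbb R^d\times\{\pm1\}$ and $A\subseteq\mathbb R^d$, $P(A)$ means $\Pr[x\in A]$. Throughout, $\epsilon\le1$, $\alpha\le1/20$ and $\beta\le1/8$. The parameters $K,U,\rho\ge1$ below are known constants, and $O(\cdot)$ may depend on them. The notation $\tilde O$ also hides powers of $\log(d/(\alpha\beta))$.

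### 3.1 Halfspaces and Mixture Distributions

Let $h_w(x)=\mathrm{sign}\langle w,x\rangle$, with $\mathrm{sign}(0)=1$. Let $\mathrm{err}_P(w)=\Pr_P[h_w(x)\ne y]$, dropping the subscript for the true distribution.

**Definition 1 (Mixture distribution [9, 14]).** The label $y$ is uniform on $\{\pm1\}$ and $x=y\mu+z$, where $1\le\|\mu\|\le\rho$. The noise $z$ is independent of $y$, with mean zero and identity covariance. For every unit vector $v$, the variable $\langle v,z\rangle$ has density at most $U$ and satisfies $\Pr[|\langle v,z\rangle|\ge t]\le e^{-t/K}$ for all $t\ge0$.

Put $\mathrm{opt}=\min_{\|w\|=1}\mathrm{err}(w)$. The mixture is *separable* if $\mathrm{opt}=0$. It has *2-dim anti-concentration* if the projection of $z$ on every plane has density at most $U$. Isotropic log-concave noise meets all these conditions on $z$ with absolute constants [13].

Our upper bounds do not need three further assumptions made in [14]. These are a lower bound on planar densities near the origin (anti-anti-concentration), a large constant lower bound on $\|\mu\|$, and $\|x\|\le R=O(1)$. Our hard instances can be taken to satisfy the first two. The third is incompatible with isotropy once $d>R^2$.

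### 3.2 Local Differential Privacy

A randomizer $\mathcal R$ is $\epsilon$-LDP if $\Pr[\mathcal R(a)\in E]\le e^\epsilon\Pr[\mathcal R(a')\in E]$ for all records $a,a'$ and all events $E$.

**Definition 2 (NLDP learner).** The server receives i.i.d. public points $q_1,\dots,q_m$ from the marginal of $x$. It then chooses $n$ randomizers, each $\epsilon$-LDP. Each of $n$ users applies her randomizer to an independent labeled example and sends the result. The protocol is an $(\epsilon,\alpha,\beta)$-NLDP learner for a family of distributions if, on every member, its output has error at most $\alpha$ with probability at least $1-\beta$.

### 3.3 Basic Tools

**Lemma 3.** Consider a mixture distribution and $w\ne0$ with $s=\langle w,\mu\rangle>0$. Let $M=y\langle w,x\rangle$, let $F$ be its distribution function, and let $T=|\langle w,x\rangle|$. Then $M$ and $2s-M$ have the same law, and for all $u\ge0$ and $J\ge1$,

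$$\Pr[T\le u]=F(u)-F(-u),\qquad \Pr[T\ge u]=F(2s-u)+F(-u),\tag{1}$$

$$\mathrm{err}(w)\le\Pr[T\ge2s]\le2\,\mathrm{err}(w),\tag{2}$$

$$\sum_{j=1}^J(-1)^{j-1}\Pr[T\ge2js]=\mathrm{err}(w)+(-1)^{J-1}F(-2Js).\tag{3}$$

In particular, $\mathrm{err}(w)=\Pr[\lfloor T/(2s)\rfloor\text{ is odd}]$.

*Proof.* The variable $M-s=y\langle w,z\rangle$ is symmetric, because $y$ is a uniform sign independent of $z$. It also has a density. Since $T=|M|$, this gives (1). As $\mathrm{err}(w)=F(0)$, taking $u=2s$ gives (2). Taking $u=2js$ makes the sum in (3) telescope. The last claim is the limit $J\to\infty$. ∎

Let $\hat Q$ be the empirical measure of the public points. Let $\mathcal A$ be the family of Boolean combinations of at most eight affine halfspaces.

**Lemma 4.** Let $\eta,\tau\in(0,1/4]$. From
$$m=O\Big(\frac{d\log(d/\beta)}{\eta^2}+\frac{d\log(1/\tau)+\log(1/\beta)}{\tau^2}\Big)$$
public points one can compute in polynomial time a vector $\hat\mu$ such that, with probability at least $1-\beta/3$, both $\min\{\|\hat\mu-\mu\|,\|\hat\mu+\mu\|\}\le\eta$ and

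$$\Big|\sqrt{P(A)}-\sqrt{\hat Q(A)}\Big|\le\tau\quad\text{for all }A\in\mathcal A.\tag{4}$$

**Lemma 5.** For any $w\neq0$ computed from the public data, $O(\log(1/\beta)/(\epsilon\xi)^2)$ users estimate $\mathrm{err}(w)$ to within $\xi$ with probability at least $1-\beta/3$.

*Proof.* Each user sends $y\,h_w(x)$, flipped with probability $1/(1+e^\epsilon)$. This is randomized response, which is $\epsilon$-LDP. The message has mean $(1-2\,\mathrm{err}(w))\tanh(\epsilon/2)$, and Hoeffding's inequality applies. ∎

We call the case $\xi=1/10$ *the vote*. It identifies the better of $w$ and $-w$ whenever one of them has error at most $1/3$.

Replacing $y$ by $-y$ gives a mixture with mean $-\mu$, the same marginal and the same $\mathrm{opt}$. So when analysing a computation on public data, **we assume that $\|\hat\mu-\mu\|\le\eta$ and that (4) holds**. The resulting guarantee then holds for $w$ or for $-w$, and the private round chooses between them.

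## 4 NLDP Algorithm via Thinnest Slabs

By (2), a vector $w$ separates the classes exactly when the unlabeled distribution lies in the slab $|\langle w,x\rangle|\le2\langle w,\mu\rangle$. Algorithm 1 uses this in two stages.

(1) It finds the slab containing the public points that is thinnest relative to $\hat\mu$. An error $\eta$ in $\hat\mu$ leads to classification error $O(\eta)$.

(2) It moves to a nearby slab with few points close to its boundary. This reduces the error to $O(\eta^2)$. The reason is that a point near the boundary of the average of two almost thinnest slabs must be near the boundaries of both.

> **Algorithm 1: NLDP via thinnest slabs**
>
> **Input:** public points $q_1,\dots,q_m$; parameters $\eta,\tau$.
>
> 1. Compute $\hat\mu$ by Lemma 4. Let $H=\{w:\langle w,\hat\mu\rangle=1,\ \|w\|\le2\}$.
> 2. Let $w_0$ minimize $W(w)=\max_i|\langle w,q_i\rangle|$ over $H$. Put $W_0=W(w_0)$ and $\hat w=w_0$.
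> 3. For $r=4,2,1,\frac12,\dots$ while $r\ge\eta$, minimize
> $$L_r(w)=\frac1m\sum_{i=1}^m\Big(\frac{|\langle w,q_i\rangle|-W_0}{4\eta r}+2\Big)_+$$
> over $\{w\in H:\|w-w_0\|\le r\}$. If the minimum is at most $12\tau^2$, set $\hat w$ to a minimizer and leave the loop.
> 4. Return the winner of the vote between $\hat w$ and $-\hat w$.

**Theorem 6.** Let $\tau^2=\alpha/20$. Algorithm 1 is a polynomial-time $(\epsilon,\alpha,\beta)$-NLDP learner with $n=O(\log(1/\beta)/\epsilon^2)$ in each of the following settings.

(a) For separable mixtures, with $\eta=\tau^2/(32\rho U)$ and step 3 omitted. Here $m=O\big(\frac d{\alpha^2}\log\frac d\beta\big)$.

(b) For separable mixtures with 2-dim anti-concentration, with $\eta^2=\tau^2/(12800\rho U)$. Here $m=O\big(\frac d\alpha\log\frac d{\alpha\beta}\big)$.

**Remark.** Steps 2 and 3 solve $O(\log(1/\alpha))$ convex programs. We analyse exact minimizers. Solving to additive accuracy $\eta^2$ changes only the constants.

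### 4.1 Proof of Theorem 6

Privacy and the sample sizes follow from Lemmas 4 and 5, so it remains to show that $\mathrm{err}(\hat w)\le\alpha$. Write $s(w)=\langle w,\mu\rangle$. For $w,w'\in H$ we have $s(w)\ge1-2\eta>0$ and

$$|s(w)-s(w')|=|\langle w-w',\mu-\hat\mu\rangle|\le\eta\|w-w'\|.\tag{5}$$

The hyperplane containing $H$ is at distance $1/\|\hat\mu\|\ge1/(2\rho)$ from the origin.

**A comparison point.** Let $w^*$ be a unit separator. By Lemma 3, $y\langle w^*,x\rangle\in[0,2s(w^*)]$ almost surely. This variable has variance 1, so $s(w^*)\ge1$. Hence $w^*/\langle w^*,\hat\mu\rangle$ lies, almost surely, in the compact set $\{w\in H:W(w)\le2s(w)\}$.

Let $w_1$ be a point of this set nearest to $w_0$, and put $\theta=\|w_1-w_0\|\le4$. Since $W_0\le W(w_1)\le2s(w_1)$, inequality (5) gives

$$2s(w)\ge W_0-2\eta\|w-w_1\|\quad\text{for all }w\in H.\tag{6}$$

We also have

$$W(w_1)\le W_0+2\eta\theta.\tag{7}$$

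This is trivial if $\theta=0$. Otherwise $W_0>2s(w_0)\ge2s(w_1)-2\eta\theta\ge W(w_1)-2\eta\theta$.

**The error of $w_0$.** The variable $T=|\langle w_0,x\rangle|$ has density at most $2U/\|w_0\|\le4\rho U$. No public point has $T>W_0$, so $\Pr[T>W_0]\le\tau^2$ by (4). By (2) and (6),

$$\mathrm{err}(w_0)\le\Pr[T\ge W_0-2\eta\theta]\le\tau^2+8\rho U\eta\theta.\tag{8}$$

In setting (a) this is at most $2\tau^2\le\alpha$, which proves (a). From now on we consider (b).

**Leaving the loop at $r\ge\theta$ gives small error.** In this case $\|\hat w-w_1\|\le2r$, so $2s(\hat w)\ge W_0-4\eta r$ by (6). Every $q_i$ with $|\langle\hat w,q_i\rangle|\ge2s(\hat w)$ therefore contributes at least 1 to the sum defining $L_r(\hat w)$. These points have empirical mass at most $12\tau^2$. By (2) and (4),
$$\mathrm{err}(\hat w)\le(\sqrt{12}+1)^2\tau^2\le20\tau^2=\alpha.$$

**The test succeeds when $\theta\le r<2\theta$.** The midpoint $\bar w=(w_0+w_1)/2$ is feasible. By (7), both $|\langle w_0,q_i\rangle|$ and $|\langle w_1,q_i\rangle|$ are at most $W_0+2\eta r$. So every summand of $L_r(\bar w)$ is at most 3.

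If the $i$-th summand is nonzero, then for some sign $b$,
$$b\langle w_0,q_i\rangle+b\langle w_1,q_i\rangle>2W_0-16\eta r.$$
Both terms on the left then lie in $[W_0-18\eta r,\,W_0+2\eta r]$. Thus $q_i$ belongs to the set $A\in\mathcal A$ on which $(\langle w_0,x\rangle,\langle w_1,x\rangle)$ falls in one of two squares of side $20\eta r$.

The parallelogram spanned by $w_0$ and $w_1$ has area at least $\theta/(2\rho)\ge r/(4\rho)$. By 2-dim anti-concentration, the pair of inner products has density at most $4\rho U/r$. Hence
$$P(A)\le800\eta^2r^2\cdot\frac{4\rho U}r\le12800\rho U\eta^2=\tau^2.$$
By (4), $\hat Q(A)\le4\tau^2$, and so $L_r(\bar w)\le12\tau^2$.

**Conclusion.** If $\theta\ge\eta$, the grid contains an $r\in[\theta,2\theta)$, so the loop is left at some $r\ge\theta$. If $\theta<\eta$, every grid value exceeds $\theta$, so leaving the loop at any of them gives error at most $\alpha$. If $\theta<\eta$ and no test succeeds, then $\hat w=w_0$, and (8) bounds its error by $\tau^2+8\rho U\eta^2\le\alpha$. ∎

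## 5 NLDP Algorithm via List Decoding

Without 2-dim anti-concentration, $1/\alpha^2$ public points can be necessary (Section 6). We now show that this cost need not be multiplied by $d$. The algorithm first reduces the problem to a short list of halfspaces, and then estimates their errors.

Put $\kappa_*=\alpha/6$, $\tau=\sqrt{\kappa_*}/1280$ and $\eta=1/(16U)$. Call a unit vector $w$ *plausible* if there is a mixture distribution $P$, with mean $\mu_P$, such that
$$\mathrm{err}_P(w)\le\tau^2,\qquad\|\mu_P-\hat\mu\|\le\eta,\qquad P\text{ satisfies (4)}.$$
We call $P$ a *witness* for $w$. Define
$$D(w,w')=\{x:h_w(x)\ne h_{w'}(x)\},\qquad\mathrm{dist}(w,w')=\hat Q(D(w,w')).$$
Both plausibility and the pseudometric $\mathrm{dist}$ depend only on the public data.

> **Algorithm 2: NLDP via list decoding**
>
> 1. Compute $\hat\mu$ and $\hat Q$ by Lemma 4.
> 2. Let $\mathcal L$ be a maximal set of plausible vectors with pairwise distances greater than $2\kappa_*$.
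> 3. Do one of the following.
>    - **Public selection.** Estimate the error of each $w\in\mathcal L$ from fresh public points (Lemma 10). Take the minimizer and orient it by the vote.
>    - **Private selection.** Estimate the error of each $w\in\mathcal L$ from its own group of users (Lemma 5). Return the vector in $\mathcal L\cup-\mathcal L$ with the smallest estimated error.

**Theorem 7.** For mixtures with $\mathrm{opt}\le10^{-7}\alpha$, and in particular for separable mixtures, Algorithm 2 is an $(\epsilon,\alpha,\beta)$-NLDP learner with

(a) $m=\tilde O(d/\alpha+1/\alpha^2)$ and $n=O(\log(1/\beta)/\epsilon^2)$ under public selection;

(b) $m=\tilde O(d/\alpha)$ and $n=\tilde O(1/(\epsilon\alpha)^2)$ under private selection.

### 5.1 Proof of Theorem 7

We use three lemmas. The first says that two plausible halfspaces can disagree in essentially one way: one is obtained from the other by reversing all labels in a band around its boundary. Write $S(w,\Delta)=\{x:|\langle w,x\rangle|<\Delta\}$, which is empty for $\Delta\le0$.

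**Lemma 8.** Let $w,w'$ be plausible with $\mathrm{dist}(w,w')\le\kappa$, where $\kappa\ge\tau^2$. Then there is a real $\Delta$ with
$$\hat Q\big(D(w,w')\,\triangle\,S(w,\Delta)\big)\le160\,\tau\sqrt\kappa .$$

*Proof.* Let $P,P'$ be witnesses for $w,w'$. By (4), $|\sqrt{P(A)}-\sqrt{P'(A)}|\le2\tau$ for all $A\in\mathcal A$. We look only along $w$. Let $M=y\langle w,x\rangle$ and $T=|M|$, let $F$ be the distribution function of $M$ under $P'$, and put
$$\sigma=\langle w,\mu_P\rangle,\qquad s=\langle w,\mu_{P'}\rangle,\qquad\Delta=2(\sigma-s).$$

Under $P$, the variable $M$ has median $\sigma$ and density at most $U$, and it is negative with probability at most $1/4$. So $\sigma\ge1/(4U)$. Since $|\sigma-s|\le2\eta=1/(8U)$, we get

$$0<\sigma\le2s,\quad\text{and hence}\quad\Delta\le2s.\tag{9}$$

Under $P'$, the events $\{M<0\}$ and $\{x\in D(w,w')\}$ differ with probability at most $\mathrm{err}_{P'}(w')\le\tau^2$. Therefore $F(0)\le(\sqrt\kappa+\tau)^2+\tau^2\le5\kappa$.

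By (2), $P(T\ge2\sigma)\le2\tau^2$. Passing to $P'$ and using (1),

$$F(-\Delta)\le P'(T\ge2\sigma)\le(\sqrt2+2)^2\tau^2\le12\tau^2.\tag{10}$$

Suppose that $\Delta>0$. Under $P$ the variable $M$ is symmetric about $\sigma$, so
$$P(T\le\Delta)\le P(M\le\Delta)=P(M\ge2s)\le P(T\ge2s).$$
The two outer events depend on $x$ alone and belong to $\mathcal A$. Hence
$$\sqrt{P'(T\le\Delta)}\le\sqrt{P'(T\ge2s)}+4\tau .$$
Square this, and use (1) together with $P'(T\ge2s)\le2F(0)\le10\kappa$:
$$F(\Delta)-F(-\Delta)\le F(0)+F(-2s)+26\tau\sqrt\kappa+16\tau^2.$$
By (9) and (10), $F(-2s)\le F(-\Delta)\le12\tau^2$. It follows that
$$P'\big(\{M<0\}\,\triangle\,\{T<\Delta\}\big)=F(-\Delta)+F(\Delta)-F(0)\le52\tau^2+26\tau\sqrt\kappa.$$
If $\Delta\le0$, the probability on the left equals $F(0)\le F(-\Delta)\le12\tau^2$, so the same bound holds.

Replacing $\{M<0\}$ by $D(w,w')$ costs another $\tau^2$. So $A=D(w,w')\triangle S(w,\Delta)\in\mathcal A$ has $P'(A)\le79\tau\sqrt\kappa$. Finally, (4) gives $\hat Q(A)\le2P'(A)+2\tau^2\le160\tau\sqrt\kappa$. ∎

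Bands around a fixed hyperplane are nested. This rules out three plausible halfspaces that are all far apart, and the argument can be repeated at smaller and smaller scales.

**Lemma 9 (List decoding).** The list satisfies $|\mathcal L|\le2\log_2(6/\alpha)$. If $\mathrm{opt}\le\tau^2$, some $w\in\mathcal L$ has $\mathrm{err}(w)\le\alpha/2$.

*Proof.* Take plausible $w_1,w_2,w_3$ with pairwise distances at most $\kappa$, where $\kappa\ge\tau^2$. Let $A_i$ be the set on which $h_{w_i}$ disagrees with both other classifiers. The sets $A_i$ are disjoint, and $D(w_i,w_j)=A_i\cup A_j$.

By Lemma 8, $D(w_1,w_2)$ and $D(w_1,w_3)$ are approximated by two bands $S,S'$ around the boundary of $h_{w_1}$. If $S\subseteq S'$, then
$$A_2=D(w_1,w_2)\setminus D(w_1,w_3)\subseteq\big(D(w_1,w_2)\setminus S\big)\cup\big(S'\setminus D(w_1,w_3)\big).$$
If $S'\subseteq S$, the symmetric inclusion holds for $A_3$. So $\min\{\hat Q(A_2),\hat Q(A_3)\}\le320\tau\sqrt\kappa$.

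The same holds for the other two pairs of indices. Thus at least two of the $A_i$ have mass at most $320\tau\sqrt\kappa$, and two of the three vectors are within distance $640\tau\sqrt\kappa$.

Consequently, a set of plausible vectors of diameter at most $\kappa$ is covered by two balls of radius $640\tau\sqrt\kappa$. It splits into at most two parts of diameter at most $1280\tau\sqrt\kappa=\sqrt{\kappa_*\kappa}$. Start from $\kappa=1$ and repeat. After $k$ rounds there are at most $2^k$ parts, each of diameter at most $\kappa_*^{1-2^{-k}}$. For $k=\lceil\log_2\log_2(1/\kappa_*)\rceil$ this diameter is at most $2\kappa_*$, so each part contains at most one member of $\mathcal L$. This proves the size bound.

If $\mathrm{opt}\le\tau^2$, an optimal unit vector is plausible, with the true distribution as its witness. By maximality it is within distance $2\kappa_*$ of some $w\in\mathcal L$. By (4),
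$$\mathrm{err}(w)\le\tau^2+(\sqrt{2\kappa_*}+\tau)^2\le3\kappa_*=\alpha/2.\qquad∎$$

The last lemma estimates the error of a halfspace without labels.

**Lemma 10.** Let $w$ be a unit vector with $s=\langle w,\mu\rangle\ge1/(8U)$, and let $T=|\langle w,x\rangle|$. Let $\xi\in(0,1)$ and $J=\lceil8UK\ln(1/\xi)\rceil$. Suppose that $|\hat s-s|\le\xi/(4UJ^2)$, and that an empirical measure $\tilde Q$ satisfies $|\tilde Q(T\ge u)-\Pr[T\ge u]|\le\xi/J$ for all $u$. Then
$$\widehat{\mathrm{err}}(w)=\sum_{j=1}^J(-1)^{j-1}\tilde Q(T\ge2j\hat s)$$
is within $3\xi$ of $\mathrm{err}(w)$.

*Proof.* The remainder in (3) is at most $e^{-Js/K}\le\xi$. The density of $T$ is at most $2U$, so replacing $s$ by $\hat s$ changes each of the $J$ terms by at most $\xi/J$. Passing to $\tilde Q$ changes each by at most $\xi/J$ more. ∎

*Proof of Theorem 7.* Step 1 uses $\tilde O(d/\alpha)$ points. Since $10^{-7}\alpha\le\tau^2$, Lemma 9 applies, and it is enough to estimate the error of every $w\in\mathcal L$ to within $\alpha/4$.

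For (b), apply Lemma 5 to each member with $\beta/|\mathcal L|$ in place of $\beta$, and note that $\mathrm{err}(-w)=1-\mathrm{err}(w)$.

For (a), the argument before (9) shows that each plausible $w$ has $s=\langle w,\mu\rangle\ge1/(4U)-2\eta=1/(8U)$. Isotropy gives $\mathbb E\,T^2=1+s^2$, and the tail bound gives $\mathbb E\,T^4=O(1)$. Let $\hat v$ be a median-of-means estimate of $\mathbb E\,T^2$ from fresh points, and put $\hat s=\sqrt{(\hat v-1)_+}$. Then $|\hat s-s|\le8U|\hat v-\mathbb E\,T^2|$.

Take $\xi=\alpha/12$. By the median-of-means bound and the Dvoretzky–Kiefer–Wolfowitz inequality, $O(J^4\alpha^{-2}\log(|\mathcal L|/\beta))$ fresh points give both hypotheses of Lemma 10 for all $w\in\mathcal L$, with probability at least $1-\beta/3$. The vote then fixes the sign. ∎

**Remark.** List decoding needs very little of Definition 1. Lemmas 8 and 9 use only (9) and the fact that $yx$ is symmetric about a point and gives no mass to hyperplanes. Given any fixed classifier $g$ of error at most $1/20$, replace the condition on $\mu_P$ by the condition that $h_w$ and $g$ differ on at most a tenth of the public points. Then
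$$P'(T\ge2s)\le\tfrac25+O(\tau)<\tfrac12-O(\tau)\le P'(T\ge\sigma),$$
which again gives (9). So a weak classifier and $\tilde O(d/\alpha)$ unlabeled points yield the list, and hence Theorem 7(b), with no isotropy, tail or density bound.

### 5.2 Non-separable Mixtures

**Theorem 11.** For mixtures with $\mathrm{opt}\le1/4$, there is an $\epsilon$-NLDP protocol with $m=\tilde O(d/\alpha^2)$ and $n=O(\log(1/\beta)/\epsilon^2)$ that returns a halfspace of error at most $\mathrm{opt}+\alpha$ with probability at least $1-\beta$.

*Proof.* Let $\xi=\alpha/6$, and let $J$ be as in Lemma 10. Apply Lemma 4 with $\eta=\xi/(4UJ^2)\le1/(16U)$ and $\tau=\xi/(2J)$. Take $\tilde Q=\hat Q$ and $\hat s=\langle w,\hat\mu\rangle$. The hypotheses of Lemma 10 then hold simultaneously for all unit $w$ with $\langle w,\hat\mu\rangle\ge3/(16U)$.

This set contains every unit vector of error at most $1/4$, since such a vector has $\langle w,\mu\rangle\ge1/(4U)$. A minimizer of $\widehat{\mathrm{err}}$ over the set therefore has error at most $\mathrm{opt}+6\xi=\mathrm{opt}+\alpha<1/3$. The vote fixes its sign. ∎

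**Remark.** The estimate is uniform in $w$. It therefore selects, in polynomial time, an $\alpha$-optimal member of any finite list that contains a vector of error at most $1/4$. This applies to the self-training iterates of [14]. No further messages are needed there: a pseudo-labeler $w$ of error at most $1/4$ has $\langle w,\mu\rangle>\eta\|w\|$, which already determines the sign of $\hat\mu$. This answers the selection question of [14].

## 6 Lower Bounds

**Theorem 12.** There are absolute constants $K,U,\rho_0,d_0$ such that for every $\rho\ge\rho_0$ there is $c>0$ with the following property. Let $d\ge d_0$ and $\alpha\le c$. Every $(\epsilon,\alpha,\beta)$-NLDP learner, proper or not, for separable mixtures with $\|\mu\|=\rho$ satisfies:

(a) $n\epsilon^2\ge c\log(1/\beta)$, and also $n\epsilon^2\ge cd$ if its randomizers do not depend on the public data;

(b) $m\alpha+n\epsilon^2\alpha^2\ge cd$, even if the public points come with their labels;

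(c) $m+n\epsilon^2\ge c/\alpha^2$.

Parts (a) and (b) hold already for log-concave noise.

**Remark.** The randomizers in [14] ignore the public data, so part (a) accounts for the factor $d$ in their private sample size. Part (c) uses two nearby means $\mu_+,\mu_-$ and a small amount of mass near the four points $\pm\mu_+\pm\mu_-$. These points can be paired into translates in two ways, and the two pairings give opposite labels to the two points near the origin. This is the band reversal of Lemma 8.

## 7 Conclusion

For mixture distributions, the private users are needed only to orient a halfspace found from public data. In the separable case we determined, up to logarithmic factors, how much public data this takes and which part of it private users can replace. Two computational questions remain open. One is whether $\tilde O(d/\alpha+1/\alpha^2)$ public points suffice in polynomial time without 2-dim anti-concentration. The other is for which noise distributions Theorem 11 can be made efficient.

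## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 4

The family $\mathcal A$ has VC dimension $O(d)$. By the relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1], for the stated $m$, with probability at least $1-\beta/6$ every $A\in\mathcal A$ satisfies
$$P(A)-\hat Q(A)\le\tau\sqrt{P(A)}\quad\text{and}\quad\hat Q(A)-P(A)\le\tau\sqrt{\hat Q(A)}.$$
Dividing by $\sqrt{P(A)}+\sqrt{\hat Q(A)}$, when this is nonzero, gives (4).

Next, $\Sigma=\mathbb E\,xx^\top=I+\mu\mu^\top$. Let $B=\sup_{\|v\|=1}\mathbb E\langle v,x\rangle^4=O(1)$. By Cauchy–Schwarz, $\mathbb E[\|x\|^2\langle v,x\rangle^2]\le Bd$ for unit $v$. Put $\xi=\eta/4$, $\Lambda=2Bd/\xi$ and
$$\hat\Sigma=\frac1m\sum_iq_iq_i^\top\,\mathbf 1\{\|q_i\|^2\le\Lambda\}.$$
The bias of $\hat\Sigma$ has norm at most $Bd/\Lambda=\xi/2$. Each summand has norm at most $\Lambda$ and second moment of norm at most $Bd$. The matrix Bernstein inequality [16] gives $\|\hat\Sigma-\Sigma\|\le\xi$, except with probability $2d\exp(-\Omega(m\xi^2/(Bd)))\le\beta/6$.

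Let $(\lambda,v)$ be the top eigenpair of $\hat\Sigma-I$, and put $\hat\mu=\sqrt{\lambda_+}\,v$. By Weyl's inequality, $\lambda>0$ and all other eigenvalues lie in $[-\xi,\xi]$. So $\|\hat\mu\hat\mu^\top-\mu\mu^\top\|\le2\xi$.

With $a=\hat\mu-\mu$ and $b=\hat\mu+\mu$, this matrix equals $(ab^\top+ba^\top)/2$, whose norm is at least $\|a\|\|b\|/2$. Hence $\|a\|\|b\|\le\eta$. The larger factor is at least $\|\mu\|\ge1$, so the smaller is at most $\eta$. ∎

### A.2 Proof of Theorem 12

Implicit constants may depend on $\rho$ unless they are called absolute. We use [15, Theorem 1]: for every $\epsilon$-LDP randomizer $\mathcal R$ and all input laws $P,P'$,

$$\mathrm{KL}(\mathcal RP\,\|\,\mathcal RP')\le4(e^\epsilon-1)^2\,\mathrm{TV}(P,P')^2.\tag{11}$$

Given the public data and the server's randomness, the messages are independent.

**A log-concave family.** Let $f$ be a centered Gaussian density restricted to $[-\rho,\rho]$ and normalized, with its scale chosen so that the variance is 1. This is possible for $\rho>\sqrt3$. For a unit vector $u$, let $P_u$ be the mixture with $\mu=\rho u$ and $z=\zeta u+g$, where $\zeta\sim f$ and $g\sim N(0,I-uu^\top)$ are independent. The noise is isotropic and log-concave, and $u$ separates the classes.

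Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\varphi$ be the standard normal density. With respect to $\Gamma$ times counting measure, $P_u$ has density
$$\psi(y\langle u,x\rangle),\qquad\text{where }\psi(t)=\frac{f(t-\rho)}{2\varphi(t)}.$$
The function $\psi$ vanishes outside $\mathcal I=[0,2\rho]$. On $\mathcal I$, the function $\log\psi$ is bounded and Lipschitz.

**Part (a).** The laws $P_u$ and $P_{-u}$ have the same marginal and opposite labels, so a learner tells them apart with error probability at most $\beta$. By (11), the two transcripts have divergence $O(n\epsilon^2)$. The Bretagnolle–Huber inequality gives $2\beta\ge\frac12e^{-O(n\epsilon^2)}$, which is the first claim.

Now fix a randomizer. With respect to its output law on one fixed record, it has densities $\mathcal R(o|x,y)\in[e^{-\epsilon},e^\epsilon]$. The densities of a message $o$ under $P_{e_j}$ and $P_{-e_j}$ differ by
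$$a_j(o)=\int\big(\mathcal R(o|x,1)-\mathcal R(o|x,-1)\big)\big(\psi(x_j)-\psi(-x_j)\big)\,d\Gamma(x).$$
The first factor is $O(\epsilon)$. For $j=1,\dots,d$, the second factors are bounded and mutually orthogonal in $L^2(\Gamma)$. Bessel's inequality gives $\sum_ja_j(o)^2=O(\epsilon^2)$. Bounding KL by $\chi^2$,
$$\sum_{j=1}^d\mathrm{KL}(\mathcal RP_{e_j}\,\|\,\mathcal RP_{-e_j})=O(\epsilon^2).$$
If the randomizers ignore the public data, their law does not depend on $j$. So for some $j$ the two transcripts have divergence $O(n\epsilon^2/d)$, and this must be $\Omega(1)$.

**Part (b).** Take $e^{\Omega(d)}$ unit vectors $v\perp e_1$ at pairwise distance at least $1/2$. For small $\theta>0$, put $u=e_1\cos\theta+v\sin\theta$. Distinct $u,u'$ make an angle of at least $\theta/4$.

Consider the points of $D(u,u')$ whose projection on $\mathrm{span}(u,u')$ has norm at most 1. They have $\Gamma$-measure $\Omega(\theta)$, and both marginal densities are at least $\min_{\mathcal I}\psi$ on them. So the errors of any classifier under $P_u$ and $P_{u'}$ sum to $\Omega(\theta)$. Choose $\theta=\Theta(\alpha)$ so that this sum exceeds $2\alpha$. A successful learner then identifies $u$.

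Under $P_u$, put $t=y\langle u,x\rangle\in\mathcal I$ and $t_1=yx_1$. Then $t_1=t\cos\theta+g_1\sin\theta$, where $g_1$ is standard normal and independent of $t$. So $|t_1-t|\le\theta Y$ with $Y=2\rho+|g_1|$.

Let $\Pi$ be the projection onto $\mathcal I$. The event $t_1\notin\mathcal I$ requires $t$ to be within $\theta Y$ of an endpoint of $\mathcal I$, and $|t_1-\Pi t_1|\le\theta Y$ always holds. Since $t$ has bounded density and is independent of $Y$,
$$\mathbb E|t_1-t|=O(\theta),\qquad\Pr[t_1\notin\mathcal I]=O(\theta),\qquad\mathbb E|t_1-\Pi t_1|=O(\theta^2).$$
The first two bounds give
$$\mathrm{TV}(P_u,P_{e_1})=\mathbb E\big(1-\psi(t_1)/\psi(t)\big)_+=O(\theta).$$

Let $G$ be the law on labeled examples with density $\psi(\Pi t_1)e^{-|t_1-\Pi t_1|/\theta}/Z$. The normalizing constant is $Z=1+O(\theta)$, and
$$\mathrm{KL}(P_u\|G)=\mathbb E\log\frac{\psi(t)}{\psi(\Pi t_1)}+\frac{\mathbb E|t_1-\Pi t_1|}{\theta}+\log Z=O(\theta).$$

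Consider the reference transcript in which the public examples come from $G$ and the private examples from $P_{e_1}$. By the chain rule and (11), the transcript under each $P_u$ has divergence $O(m\theta+n\epsilon^2\theta^2)$ from this reference. This also bounds the mutual information between a uniformly chosen $u$ and the transcript. By Fano's inequality, that information is $\Omega(d)$ for $d\ge d_0$, which proves (b).

**Part (c).** We define two mixtures $P_+,P_-$ in the plane and append $d-2$ independent standard normal coordinates to the noise. Let $p=8\alpha$ and $\mu_b=(\sqrt{\rho^2-p^2},\,bp)$ for $b=\pm1$. Take the following independent variables:

- $\omega\in\mathbb R^2$ has independent coordinates with density proportional to $\cos^2(\pi t/(2a))$ on $[-a,a]$, where $a$ is chosen to give unit variance. Its density is log-concave and has a Lipschitz square root.
- $\nu$ is uniform on $[-p/2,p/2]^2$.
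- $y'$ is a uniform sign.

Under $P_b$ the mean is $\mu_b$, and
$$z=\begin{cases}A_b\,\omega&\text{with probability }1-p,\\ y'\mu_{-b}+\nu&\text{with probability }p,\end{cases}\qquad A_b=\left(\frac{(1-p^3/12)I-p\,\mu_{-b}\mu_{-b}^\top}{1-p}\right)^{1/2}=I+O(p).$$

*These are mixture distributions.* The choice of $A_b$ makes $z$ isotropic. For small $p$, the first component is log-concave with covariance between $I/2$ and $2I$. It therefore has bounded one-dimensional densities, exponential tails and anti-anti-concentration, with absolute constants [13].

The second component has one-dimensional densities at most $\sqrt3/p$, and its weight is $p$. Once $p\le e^{-\rho-1}$, it adds at most $4e^{-t}$ to $\Pr[|\langle v,z\rangle|\ge t]$. An exponential tail bound, together with a density bounded below near zero, gives the form $e^{-t/K}$ with $K$ absolute.

*They are separable.* Let $w_b=(1,b)$. On the first component, $y\langle w_b,x\rangle>0$ when $\rho\ge\rho_0$, because $\|A_b\omega\|$ is bounded by an absolute constant. On the second component with $y'=y$, we have $y\langle w_b,x\rangle\ge2\sqrt{\rho^2-p^2}-p>0$. With $y'=-y$, the planar part of $x$ is $2ybp\,e_2+\nu$, so $y\langle w_b,x\rangle\ge2p-p>0$.

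*A learner distinguishes them.* Under both laws, the two squares of side $p$ centered at $\pm2pe_2$ carry the same uniform mass, $p/2$ in total. The labels on these squares are opposite under $P_+$ and $P_-$. So the two errors of any classifier sum to at least $p/2=4\alpha$. The two transcripts must therefore have total variation distance at least $1-2\beta\ge3/4$.

*They are close.* On the second component, the planar part of $x$ is $y\mu_b+y'\mu_{-b}+\nu$, whose law does not depend on $b$. On the first component, given $y$, the square roots of the two planar densities differ by $O(p)$ and are supported on a set of bounded area. Hence the marginals of $P_+$ and $P_-$ have squared Hellinger distance $O(p^2)$, and $\mathrm{TV}(P_+,P_-)=O(p)$.

The two public samples are thus within $O(p\sqrt m)$ in total variation. Given the public sample, the two vectors of messages are within $O(p\epsilon\sqrt n)$, by (11) and Pinsker's inequality. So $p(\sqrt m+\epsilon\sqrt n)=\Omega(1)$, which proves (c). ∎
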